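# Exact Quadratic Bounds in Fast Dual Ascent for MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast dual gradient methods are widely used in embedded model predictive control (MPC). Their step is set by a matrix $\mathbf L$ that must define a quadratic upper bound on the negative dual function, and a smaller matrix gives a better convergence guarantee. Giselsson showed that every $\mathbf L\succeq CH^{-1}C^T$ qualifies, where $C$ is the constraint matrix and $H$ describes the strong convexity of the cost. This condition is only sufficient. We replace it with one that is necessary and sufficient and does not require a strongly convex cost. For separable costs, we prove that the worst-case factor lost by using $CH^{-1}C^T$ is exactly the fractional arboricity of $C$, and that no polynomial-time method guarantees a smaller factor unless P = NP. For MPC with $n_x$ states, we construct a block tridiagonal matrix that is at most $n_x+1$ times any admissible matrix. An example shows that it can be smaller than $CH^{-1}C^T$ by a factor proportional to the number of inputs.

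## 1. Introduction

Fast gradient methods applied to a Lagrange dual were proposed for embedded MPC by Richter et al. (2013) and Patrinos and Bemporad (2014). Each iteration uses a quadratic upper bound on the negative dual function, and the curvature of this bound determines the certified number of iterations. Nesterov (2005) derived a scalar curvature for strongly convex costs, and Richter et al. (2013) sharpened it for quadratic costs. Giselsson (2013, Theorem 12) allowed the curvature to be any matrix $\mathbf L\succeq CH^{-1}C^T$. This bound also underlies the metric selection methods of Giselsson and Boyd (2015).

Giselsson (2013, Propositions 13–15) identified all admissible matrices in two situations, both with a quadratic smooth term. In the first, some minimizer of the Lagrangian lies in an open set on which the nonsmooth term is affine. In the second, the nonsmooth term is the indicator function of an affine set. Sufficient conditions for a scalar bound without strong convexity are given by Abeynanda et al. (2024). These results do not say which matrices are admissible in general, how much is lost with $CH^{-1}C^T$, or whether the loss can be avoided.

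This paper answers these three questions. The main result, Theorem 8, characterizes the admissible matrices through the curvature of the Lagrangian at its minimizers. For quadratic programs it reduces to finitely many linear matrix inequalities. For separable costs, Theorem 13 gives a converse to Giselsson's theorem: every admissible matrix satisfies
$$\mathbf L\succeq \frac{1}{\rho(C)}\,CH^{-1}C^T,\qquad \rho(C)=\max_{S\neq\emptyset}\frac{|S|}{\operatorname{rank}C_S},$$
where $S$ ranges over sets of columns. The constant is best possible for every $C$. Theorem 16 shows that it is also the threshold for polynomial-time approximation.

In MPC, the matrix is computed offline and the stage structure can be exploited. Theorem 17 gives a matrix whose loss is bounded independently of the horizon and of the number of inputs. The matrix $CH^{-1}C^T$ has no such bound.

Several of our tools are classical. Second subderivatives and their behavior under conjugation are treated by Rockafellar and Wets (1998, Chapter 13). The piecewise quadratic structure used in Proposition 10 is familiar from parametric programming, see Bemporad et al. (2002), and the quantity $\rho$ comes from matroid partitioning, see Edmonds (1965). The closest complexity result we know of is due to Li et al. (2026). They show that computing the Lipschitz constant of the solution map of a parametric quadratic program is APX-hard, even with one parameter. Our results concern the dual gradient. They give an exact approximation threshold for box constraints and an exponential gap for general polyhedra.

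## 2. Preliminaries and Notation

### 2.1 Notation

The cone of symmetric positive semidefinite $n\times n$ matrices is $\mathbb S^n_+$, and $\succeq$ is the order it induces. We write $\|v\|_G^2=v^TGv$ and use $\|\cdot\|$ for the Euclidean and spectral norms. Range and null space are denoted by $\mathcal R$ and $\mathcal N$. The $i$th column of $C$ is $C_i$, and $C_S$ collects the columns indexed by $S$. We call $S$ *independent* if these columns are linearly independent. For a set $\mathcal X$, $I_{\mathcal X}$ is its indicator function, $\operatorname{aff}\mathcal X$ its affine hull, $\operatorname{ri}\mathcal X$ its relative interior, and $\operatorname{par}\mathcal X$ the span of $\mathcal X-\mathcal X$. The conjugate of a function $F$ is $F^\star$.

### 2.2 Preliminaries

Let $\psi$ be convex on an open interval. Lebesgue's theorem on monotone functions, applied to the right derivative, gives for almost every $t$ an expansion
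$$\psi(t+s)=\psi(t)+\psi'(t)s+\tfrac12\psi''(t)s^2+o(s^2).\tag{1}$$
The increments of the right derivative are at least the integral of $\psi''$. Hence $\psi(t)-\frac\beta2t^2$ is convex whenever $\psi''\ge\beta$ almost everywhere.

We also need two facts from linear algebra.

**Lemma 1.** *Let $\mathcal G\subset\mathbb S^m_+$ be finite and nonempty, $\|v\|=1$, and $\eta>0$. Suppose that $\|G\|\le\beta$ and $\|v\|_G^2\le\ell-\eta$ for all $G\in\mathcal G$. Then*
$$\mathbf L=\ell vv^T+(\beta+\beta^2/\eta)(I-vv^T)$$
*satisfies $\|v\|_{\mathbf L}^2=\ell$ and $\mathbf L\succeq G$ for all $G\in\mathcal G$. Consequently, for every $v\in\mathbb R^m$,*
$$\inf\{\|v\|^2_{\mathbf L}\mid \mathbf L\succeq G\text{ for all }G\in\mathcal G\}=\max_{G\in\mathcal G}\|v\|_G^2.\tag{2}$$

**Proof.** For $z\perp v$, the quadratic form of $\mathbf L-G$ at $\alpha v+z$ is at least $\eta\alpha^2-2\beta|\alpha|\|z\|+\beta^2\|z\|^2/\eta\ge0$. Letting $\eta\downarrow0$ and scaling $v$ gives (2). ∎

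The next lemma is an integer version of the rank-preserving Vandermonde construction of Gabizon and Raz (2008). See Lokshtanov et al. (2014) for related constructions.

**Lemma 2.** *Let $1\le k<n$ and $\beta\ge1$ be integers, let $\tau=n!\beta^n+1$, and define $T\in\mathbb Z^{n\times k}$ by $T_{ij}=\tau^{ij}$. Let $W$ be an integer matrix with $n$ rows, at most $n-k$ columns, and entries of magnitude at most $\beta$. Then $Tz\in\mathcal R(W)$ implies $z=0$.*

**Proof.** By removing dependent columns and appending unit vectors, we may assume that $W$ has $n-k$ independent columns. We show that $\det[T~W]\ne0$.

Regard $\tau$ as an indeterminate and expand along the first $k$ columns. A row set $J=\{i_1<\dots<i_k\}$ contributes exactly when the other rows of $W$ are independent. Its contribution then has degree $\sum_a a\,i_a$, by the rearrangement inequality.

Select a row basis of $W$ greedily from the top, and let $J^*=\{i^*_1<\dots<i^*_k\}$ be its complement. For each $t$, the greedy basis contains at least as many of the first $t$ rows as any other row basis. Thus $i^*_a\ge i_a$ for all $a$ and all contributing $J$, and $J^*$ alone attains the largest degree.

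The determinant is therefore a nonzero integer polynomial. Its coefficients have total magnitude at most $n!\beta^n$, so its leading term dominates at $\tau=n!\beta^n+1$. ∎

Finally, we quote a hardness result.

**Proposition 3** (Guruswami and Raghavendra, 2009). *For every fixed $\delta\in(0,\frac12)$, given $n$ linear equations with integer data, it is NP-hard to distinguish between the following cases:*

- *(Y) some real vector satisfies at least $(1-\delta)n$ equations;*
- *(N) no real vector satisfies more than $\delta n$ equations.*

## 3. Problem formulation

As in Giselsson (2013), the primal problem is
$$\text{minimize } F(x)+g(Bx)\quad\text{subject to } Ax=b,$$
where $x\in\mathbb R^n$, $F=f+h$, and $g$ is proper, closed, and convex. Let $C=[A^T~B^T]^T\in\mathbb R^{m\times n}$, assumed nonzero, and let $c=(b,0)$. The dual problem is to maximize $D(\nu)=d(\nu)-g^\star([0~I]\nu)$, where
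$$d(\nu)=\inf_x\{F(x)+\nu^T(Cx-c)\}=-F^\star(-C^T\nu)-c^T\nu.\tag{3}$$
The following assumption is in force throughout.

**Assumption 4.** The function $F$ is proper, closed, and convex. For each $\nu$, the infimum in (3) is attained at a point $x^\star(\nu)$, and
$$\Delta_\nu(w):=F(x^\star(\nu)+w)-F(x^\star(\nu))+\nu^TCw$$
satisfies $\Delta_\nu(w)\ge\sigma\|w\|^2$ for $\|w\|\le\epsilon$. The constants $\sigma,\epsilon>0$ may depend on $\nu$.

By convexity, the assumption gives
$$\Delta_\nu(w)\ge\sigma\min\{\|w\|^2,\epsilon\|w\|\}\quad\text{for all }w.\tag{4}$$
Hence $x^\star(\nu)$ is unique and $F$ has compact sublevel sets. Since $x^\star(\nu)$ is the only subgradient of $F^\star$ at $-C^T\nu$, the function $d$ is differentiable with $\nabla d(\nu)=Cx^\star(\nu)-c$, see Rockafellar (1970, Theorem 25.1).

**Remark 5.** Assumption 4 holds if $F-\frac12\|\cdot\|_H^2$ is proper, closed, and convex for some $H\succ0$. This covers the setting of Giselsson's theorem, and then $\Delta_\nu(w)\ge\frac12\|w\|^2_H$.

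It also holds if $f$ is a convex quadratic, $h$ is polyhedral, and (3) always has a unique minimizer. Near the origin, $\Delta_\nu$ is then a nonnegative quadratic form plus a nonnegative positively homogeneous function. So $\Delta_\nu(tw)\ge t^2\Delta_\nu(w)$ for small $w$ and $0<t\le1$. By lower semicontinuity and uniqueness, $\Delta_\nu$ is bounded away from zero on a small sphere.

**Definition 6.** A matrix $\mathbf L\in\mathbb S^m_+$ is *admissible* if
$$d(\nu+v)\ge d(\nu)+\langle\nabla d(\nu),v\rangle-\tfrac12\|v\|_{\mathbf L}^2\quad\text{for all }\nu,v\in\mathbb R^m.\tag{5}$$
The set of admissible matrices is $\mathcal M$. A matrix $\mathbf L\in\mathcal M$ is *$\gamma$-optimal* if $\mathbf L\preceq\gamma\mathbf L'$ for every $\mathbf L'\in\mathcal M$.

When $H\succ0$, we write $\mathbf L_H=CH^{-1}C^T$. Giselsson's theorem states that $\{\mathbf L\mid\mathbf L\succeq\mathbf L_H\}\subseteq\mathcal M$. The next section determines $\mathcal M$ itself.

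## 4. Dual function properties

We measure curvature by the second subderivative of the Lagrangian at its minimizer,
$$\kappa_\nu(w)=\liminf_{t\downarrow0,\ w'\to w}\frac{2\Delta_\nu(tw')}{t^2}.$$
It lies in $(0,\infty]$ for $w\neq0$, and we set $1/\infty=0$. The link to the dual function is the value function
$$V(y)=\inf\{F(x)\mid Cx=y\},\qquad\mathcal Y:=\operatorname{dom}V=C\operatorname{dom}F.$$

**Lemma 7.** *The function $V$ is proper, closed, and convex. Moreover, $-\nu\in\partial V(y)$ if and only if $y=Cx^\star(\nu)$, and in that case $V(y)=F(x^\star(\nu))$.*

**Proof.** Partial minimization preserves convexity. Since $F$ has compact sublevel sets, the infimum is attained for $y\in\mathcal Y$, and the sublevel sets of $V$ are the compact images of those of $F$. The relation $-\nu\in\partial V(y)$ says that $y$ minimizes $V+\nu^T(\cdot)$. This holds exactly when a point attaining $V(y)$ minimizes $F+\nu^TC(\cdot)$, that is, when it equals $x^\star(\nu)$. ∎

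We can now state the main theorem. Its third condition shows that many multipliers and directions need not be examined.

**Theorem 8.** *Let $\{\mathcal X_j\}$ be any finite or countable family of sets covering $\operatorname{dom}F$, and let $\mathcal Z$ be any Lebesgue null subset of $\operatorname{aff}\mathcal Y$. For $\mathbf L\in\mathbb S^m_+$, the following are equivalent.*

*(i) $\mathbf L\in\mathcal M$.*

*(ii) For all $\nu$ and all $w\ne0$,*
$$\mathbf L\succeq\frac{(Cw)(Cw)^T}{\kappa_\nu(w)}.\tag{6}$$

*(iii) Inequality (6) holds whenever $Cx^\star(\nu)\notin\mathcal Z$ and, for some $j$, $x^\star(\nu)\in\mathcal X_j$ and $0\ne w\in\operatorname{par}\mathcal X_j$.*

**Proof.** *(i) implies (ii).* Using $x^\star(\nu)+w$ as a trial point in (3) gives
$$d(\nu+v)\le d(\nu)+\langle\nabla d(\nu),v\rangle+\Delta_\nu(w)+v^TCw.$$
Together with (5), this yields
$$\|v\|^2_{\mathbf L}\ge-2v^TCw-2\Delta_\nu(w)\quad\text{for all }v,w.$$
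Let $\kappa=\kappa_\nu(w)$ be finite, and let $t_k\downarrow0$ and $w_k\to w$ attain the lower limit. Substitute $(-\alpha t_kv,\,t_kw_k)$ for $(v,w)$, divide by $t_k^2$, and pass to the limit. We get $\alpha^2\|v\|_{\mathbf L}^2\ge2\alpha v^TCw-\kappa$ for all $\alpha\in\mathbb R$. Hence $(v^TCw)^2\le\kappa\|v\|^2_{\mathbf L}$, which is (6).

*(ii) implies (iii).* This is immediate.

*(iii) implies (i).* Fix $v$ and $\ell>\|v\|^2_{\mathbf L}$. We first prove that
$$V_\ell(y):=V(y)-(v^Ty)^2/(2\ell)$$
is convex. This is trivial if $\mathcal Y$ is a point. Otherwise, take $0\ne z\in\operatorname{par}\mathcal Y$ and a line $y_t=y+tz$ in $\operatorname{aff}\mathcal Y$ such that $y_t\notin\mathcal Z$ for almost every $t$.

On the open interval $J=\{t\mid y_t\in\operatorname{ri}\mathcal Y\}$, put $\psi(t)=V(y_t)$. For $t\in J$, choose $-\nu_t\in\partial V(y_t)$ and let $x_t=x^\star(\nu_t)$. Lemma 7 gives $Cx_t=y_t$ and $F(x_t)=\psi(t)$.

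The sets $\{t\in J\mid x_t\in\mathcal X_j\}$ cover $J$, and each has at most countably many isolated points. Almost every $t\in J$ therefore has the following three properties:

- $y_t\notin\mathcal Z$;
- the expansion (1) holds;
- for some $j$ and some nonzero numbers $s_k\to0$, the points $x_t$ and $x_{t+s_k}$ all lie in $\mathcal X_j$.

At such a $t$ we have $\psi'(t)=-\nu_t^Tz$, so
$$\Delta_{\nu_t}(x_{t+s}-x_t)=\psi(t+s)-\psi(t)-s\psi'(t)=\tfrac12\psi''(t)s^2+o(s^2).$$
By (4), the vectors $(x_{t+s_k}-x_t)/|s_k|$ are bounded. Any cluster point $w$ satisfies
$$w\in\operatorname{par}\mathcal X_j,\qquad Cw=\pm z,\qquad\kappa_{\nu_t}(w)\le\psi''(t).$$
Condition (iii) now gives $\psi''(t)\ge(v^Tz)^2/\ell$. This holds for almost every $t$, so $t\mapsto V_\ell(y_t)$ is convex on $J$.

By Fubini's theorem, the argument applies to almost every line in $\operatorname{aff}\mathcal Y$ parallel to $z$. Since $V_\ell$ is continuous on $\operatorname{ri}\mathcal Y$, it is convex on every segment in $\operatorname{ri}\mathcal Y$ parallel to $z$. As $z$ is arbitrary, $V_\ell$ is convex on $\operatorname{ri}\mathcal Y$. The closed convex function $V$ is continuous along segments from a point of $\operatorname{ri}\mathcal Y$ to any point of $\mathcal Y$ (Rockafellar, 1970, Theorem 7.5). Convexity of $V_\ell$ thus extends to $\mathcal Y$.

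Now fix $\nu$ and let $\bar y=Cx^\star(\nu)$. The function
$$y\mapsto V(y)+\nu^Ty-(v^T(y-\bar y))^2/(2\ell)$$
differs from $V_\ell$ by an affine function, so it is convex. Its directional derivatives at $\bar y$ are nonnegative, because $\bar y$ minimizes $V+\nu^T(\cdot)$. It is therefore minimized at $\bar y$. It follows that
$$\begin{aligned}d(\nu+v)&=\min_y\{V(y)+(\nu+v)^T(y-c)\}\\&\ge d(\nu)+v^T(\bar y-c)+\min_{s\in\mathbb R}\{s+s^2/(2\ell)\}\\&=d(\nu)+\langle\nabla d(\nu),v\rangle-\ell/2.\end{aligned}$$
Letting $\ell\downarrow\|v\|^2_{\mathbf L}$ proves (5). ∎

Giselsson's theorem follows by inserting $\kappa_\nu(w)\ge\|w\|_H^2$ in (6), since $(v^TCw)^2\le\|v\|^2_{\mathbf L_H}\|w\|^2_H$. The next example shows that Theorem 8 also captures curvature that comes from the constraints.

**Example 9.** Let $F(x)=\frac\alpha2\|x\|^2+\zeta^Tx+I_{\|x\|\le1}(x)$. Suppose that the distance $\delta$ from $\zeta$ to $\mathcal R(C^T)$ satisfies $\delta>\alpha\ge0$. With $p=\zeta+C^T\nu$ we have $x^\star(\nu)=-p/\|p\|$, and for feasible $w$,
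$$\Delta_\nu(w)=\tfrac\alpha2\|w\|^2-(\|p\|-\alpha)\,x^\star(\nu)^Tw\ge\tfrac12\|p\|\|w\|^2.$$
Equality holds when $\|x^\star(\nu)+w\|=1$. Thus $\kappa_\nu(w)\ge\delta\|w\|^2$ for all $\nu$. When $\|p\|=\delta$, every $w\in\mathcal R(C^T)$ is tangent to the sphere and $\kappa_\nu(w)=\delta\|w\|^2$. Theorem 8 gives
$$\mathcal M=\{\mathbf L\mid\mathbf L\succeq CC^T/\delta\}.$$
The earlier bound requires $\mathbf L\succeq CC^T/\alpha$ and does not apply when $\alpha=0$.

We turn to the *polyhedral case*. Here $f(x)=\frac12x^THx+\zeta^Tx$ with $H\succeq0$, and $h$ is the maximum of finitely many affine pieces plus the indicator function of $\{x\mid Ex\le e\}$. Grouping the points of $\operatorname{dom}h$ by their active pieces and active inequalities partitions it into *cells*. Each cell is relatively open, and $h$ is affine on it.

A cell $\mathcal X$ is *reached* if it contains some $x^\star(\nu)$. It is *regular* if $C\operatorname{par}\mathcal X=\operatorname{par}\mathcal Y$. For a reached cell, let the columns of $Z$ be a basis of $\operatorname{par}\mathcal X$ and define
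$$G_{\mathcal X}=CZ(Z^THZ)^{-1}Z^TC^T,$$
with $G_{\mathcal X}=0$ if $\mathcal X$ is a point.

**Proposition 10.** *In the polyhedral case,*
$$\mathcal M=\{\mathbf L\in\mathbb S^m_+\mid\mathbf L\succeq G_{\mathcal X}\text{ for all reached cells }\mathcal X\},$$
*and the set is unchanged if only regular reached cells are used. There are at most $s^{r+1}$ regular cells, where $s$ is the total number of pieces and inequalities and $r=\dim(\mathcal N(C)\cap\operatorname{par}\operatorname{dom}h)$.*

**Proof.** Let $x^\star(\nu)\in\mathcal X$. The optimality condition for (3) gives $\Delta_\nu(w)\ge\frac12\|w\|_H^2$, with equality for small $w\in\operatorname{par}\mathcal X$. Hence $\kappa_\nu(w)=\|w\|^2_H$ on $\operatorname{par}\mathcal X$, and $Z^THZ\succ0$ by Assumption 4. By the Cauchy–Schwarz inequality,
$$\|v\|^2_{G_{\mathcal X}}=\max_{0\ne w\in\operatorname{par}\mathcal X}\frac{(v^TCw)^2}{\|w\|_H^2},\tag{7}$$
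where an empty maximum is zero. So Theorem 8(ii) makes $\mathbf L\succeq G_{\mathcal X}$ necessary for every reached cell. To see that the regular ones suffice, apply Theorem 8(iii) with the cells as the covering. Take for $\mathcal Z$ the union of the sets $C\mathcal X$ over the cells that are not regular.

A regular cell has dimension at least $\dim\mathcal Y=\dim\operatorname{dom}h-r$. Fix one of its active pieces. Each other active piece and each active inequality gives a linear equation, and at most $r$ of these suffice to cut $\operatorname{aff}\mathcal X$ out of $\operatorname{aff}\operatorname{dom}h$. The fixed piece and $\operatorname{aff}\mathcal X$ determine the cell, which gives the count. ∎

Since $\partial h$ is constant on a cell, a linear program decides whether the cell is reached. For fixed $r$, the exact description of $\mathcal M$ can thus be listed in polynomial time.

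For polyhedral constraints, one quadratic program and one linear program decide whether Giselsson's condition is exact.

**Proposition 11.** *Let $f$ be quadratic with Hessian $H\succ0$, and let $h=I_{Ex\le e}$, where $E$ has rows $E^i$. Define*
$$J_0=\{i\mid E^iH^{-1}C^T=0\},\qquad\bar x=\arg\min\{f(x)\mid E^ix\le e_i,\ i\in J_0\}.$$
*Then $\mathcal M=\{\mathbf L\mid\mathbf L\succeq\mathbf L_H\}$ if and only if there is a $\nu$ such that*
$$E^i(\bar x-H^{-1}C^T\nu)<e_i\quad\text{for all }i\notin J_0.\tag{8}$$

**Proof.** By (7), $G_{\mathcal X}\preceq\mathbf L_H$, with equality exactly when $\mathcal R(H^{-1}C^T)\subseteq\operatorname{par}\mathcal X$. This inclusion means that all inequalities active on $\mathcal X$ belong to $J_0$.

If some reached cell has $G_{\mathcal X}=\mathbf L_H$, then $\mathcal M=\{\mathbf L\mid\mathbf L\succeq\mathbf L_H\}$. Conversely, this identity and (2) imply that the finitely many subspaces $\mathcal N(\mathbf L_H-G_{\mathcal X})$ cover $\mathbb R^m$, so one of them equals $\mathbb R^m$. The identity therefore holds if and only if, for some $\nu$, no inequality outside $J_0$ is active at $x^\star(\nu)$.

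Completing the square shows that $\bar x-H^{-1}C^T\nu$ is the unique minimizer of $f+\nu^TC(\cdot)$ subject to the inequalities in $J_0$. If either this point or $x^\star(\nu)$ satisfies the other inequalities strictly, the two points coincide. This gives (8). ∎

Next we quantify the loss when the condition is not exact. In the *box case*, $f$ is quadratic with $H=\operatorname{diag}(H_1,\dots,H_n)\succ0$, and $h$ is the indicator function of a box with nonempty interior. Let $S(\nu)$ be the set of coordinates of $x^\star(\nu)$ that are not at a bound. Proposition 10 becomes
$$\mathcal M=\{\mathbf L\mid\mathbf L\succeq G_{S(\nu)}\text{ for all }\nu\},\qquad G_S:=\sum_{i\in S}C_iC_i^T/H_i.\tag{9}$$
The set $S(\nu)$ is constant on each face of an arrangement of at most $2n$ hyperplanes with normals $C_i$. For fixed $\operatorname{rank}C$, there are thus $O(n^{\operatorname{rank}C})$ inequalities in (9).

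**Lemma 12.** *In the box case with bounds $|H_ix_i|\le\theta$, call $S$ solvable if $C_S^T\nu+\zeta_S=0$ has a solution. For all sufficiently small $\theta>0$,*
$$\mathcal M=\{\mathbf L\mid\mathbf L\succeq G_S\text{ for all solvable }S\}.$$
*If $C$ and $\zeta$ are integer and the entries of $C$ have magnitude at most $\beta$, then $\theta=1/(n\,n!\,\beta^n)$ is small enough.*

**Proof.** Here $S(\nu)=\{i\mid|C_i^T\nu+\zeta_i|<\theta\}$, so every solvable set is contained in some $S(\nu)$. For each unsolvable $S$, the number $\min_\nu\|C_S^T\nu+\zeta_S\|_\infty$ is positive. If $\theta$ is at most the least of these numbers, every $S(\nu)$ is solvable, and (9) gives the claim.

For integer data, Cramer's rule gives an integer basis of $\mathcal N(C_S)$ with entries of magnitude at most $n!\beta^n$. If $S$ is unsolvable, some basis vector $\xi$ has $\xi^T\zeta_S\ne0$. Then, for all $\nu$,
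$$1\le|\xi^T(C_S^T\nu+\zeta_S)|\le n\,n!\,\beta^n\,\|C_S^T\nu+\zeta_S\|_\infty.\qquad∎$$

For separable costs, zero columns of $C$ only add a constant to $d$. We assume that they have been removed and define the *fractional arboricity*
$$\rho(C)=\max_{S\ne\emptyset}|S|/\operatorname{rank}C_S.$$
The costs in the following theorem need not be quadratic or polyhedral.

**Theorem 13.** *Let $F(x)=\sum_iF_i(x_i)$, where each $F_i$ is proper, closed, and convex on $\mathbb R$ with largest strong convexity modulus $H_i\in(0,\infty)$. Let $H=\operatorname{diag}(H_1,\dots,H_n)$. Then*
$$\{\mathbf L\mid\mathbf L\succeq\mathbf L_H\}\subseteq\mathcal M\subseteq\{\mathbf L\mid\mathbf L\succeq\mathbf L_H/\rho(C)\},$$
*so $\mathbf L_H$ is $\rho(C)$-optimal. For every $C$ and every $\gamma<\rho(C)$, there is a problem in the box case for which $\mathbf L_H$ is not $\gamma$-optimal.*

**Proof.** The first inclusion was noted after Theorem 8. For the second, let $\mathbf L\in\mathcal M$, fix $v$, and put $\omega_i=(C_i^Tv)^2/H_i$.

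The smallest Lipschitz constant of $(F_i^\star)'$ is $1/H_i$, see Rockafellar and Wets (1998, Proposition 12.60). For each $\epsilon>0$ there is thus a point $p_i$ where $(F_i^\star)''(p_i)$ exists and is at least $(1-\epsilon)/H_i$. Given an independent set $S$, choose $\nu$ with $-C_i^T\nu=p_i$ for all $i\in S$. The quantity
$$d(\nu)+t\langle\nabla d(\nu),v\rangle-d(\nu+tv)$$
is the sum of the nonnegative linearization errors of the functions $F_i^\star$. Keep the terms with $i\in S$, use (5), and let $t\to0$ and then $\epsilon\to0$. This gives
$$\|v\|^2_{\mathbf L}\ge\sum_{i\in S}\omega_i\quad\text{for every independent }S.$$

Now scan the columns in order of decreasing $\omega_i$, keeping each one that is independent of those already kept. The resulting set $S$ contains exactly $\operatorname{rank}C_{S_t}$ elements of $S_t=\{i\mid\omega_i>t\}$. Hence
$$\sum_{i\in S}\omega_i=\int_0^\infty\operatorname{rank}C_{S_t}\,dt\ge\frac1{\rho(C)}\int_0^\infty|S_t|\,dt=\frac{\|v\|^2_{\mathbf L_H}}{\rho(C)}.$$
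This proves the second inclusion.

For sharpness, let $S^*$ attain $\rho(C)$, and choose $v$ with $C_i^Tv\ne0$ for all $i$. Choose $H$ so that $\omega_i=1$ on $S^*$ and $\omega_i=\epsilon$ elsewhere. For a dependent set $S$, the vectors $\zeta$ that make $S$ solvable form a proper subspace. Take $\zeta$ outside all these subspaces, and take $\theta$ as in Lemma 12.

Every solvable $S$ is now independent, so $\|v\|^2_{G_S}\le\operatorname{rank}C_{S^*}+n\epsilon$. By (2), some $\mathbf L\in\mathcal M$ has $\|v\|^2_{\mathbf L}\le\operatorname{rank}C_{S^*}+2n\epsilon$. Since $\|v\|^2_{\mathbf L_H}\ge|S^*|$, we get $\mathbf L_H\not\preceq\gamma\mathbf L$ for small $\epsilon$. ∎

## 5. Fast dual gradient methods

We now relate these results to the algorithm. Given $\mathbf L\succ0$, $z^1=\nu^0$, and $t^1=1$, the fast dual gradient method is
$$\begin{aligned}\nu^k&=\arg\min_\nu\left\{g^\star([0~I]\nu)-\langle Cx^\star(z^k)-c,\nu\rangle+\tfrac12\|\nu-z^k\|^2_{\mathbf L}\right\},\\t^{k+1}&=\tfrac12\left(1+\sqrt{1+4(t^k)^2}\right),\\z^{k+1}&=\nu^k+\tfrac{t^k-1}{t^{k+1}}(\nu^k-\nu^{k-1}).\end{aligned}$$

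**Proposition 14.** *Suppose that the dual problem has a solution $\nu^\star$ and that $\mathbf L\succ0$ satisfies one of the conditions in Theorem 8. Then*
$$D(\nu^\star)-D(\nu^k)\le\frac{2\|\nu^\star-\nu^0\|^2_{\mathbf L}}{(k+1)^2}\quad\text{for all }k\ge1.\tag{10}$$

**Proof.** In the variable $\mathbf L^{1/2}\nu$, the iteration is FISTA with unit step, and by (5) the smooth term has a 1-Lipschitz gradient. The bound is then that of Beck and Teboulle (2009, Theorem 4.4). ∎

For a $\gamma$-optimal matrix, the right-hand side of (10) is at most $\gamma$ times its value for any other admissible matrix, whatever $\nu^0$ and $\nu^\star$ are. This corresponds to a factor $\sqrt\gamma$ in the certified number of iterations.

## 6. Choosing the L-matrix

The set $\mathcal M$ need not have a least element, so we look for a $\gamma$-optimal matrix with small $\gamma$. We first give a construction and then establish the limits of efficient computation.

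### 6.1 A determinant criterion

Suppose that $\mathcal M\ne\emptyset$. Theorem 8 or Proposition 10 provides a bounded family $\mathcal G\subset\mathbb S^m_+$ such that $\mathcal M=\{\mathbf L\mid\mathbf L\succeq G\text{ for all }G\in\mathcal G\}$. Let the columns of $U$ be an orthonormal basis of $\sum_{G\in\mathcal G}\mathcal R(G)\subseteq\mathcal R(C)$. If this space is trivial, then $0\in\mathcal M$ and we take $\mathbf L^\circ=0$. Otherwise, consider the convex program
$$\begin{array}{ll}\text{maximize}&\log\det M\\\text{subject to}&M\succeq0,\quad G^{1/2}UMU^TG^{1/2}\preceq I\ \text{ for all }G\in\mathcal G.\end{array}\tag{11}$$
The next result applies the ellipsoid argument of John (1948) to this description of $\mathcal M$.

**Proposition 15.** *Problem (11) has a solution $M\succ0$, and $\mathbf L^\circ=UM^{-1}U^T$ is $(\operatorname{rank}C)$-optimal.*

**Proof.** Small positive multiples of $I$ are feasible. The feasible set is compact, since $\operatorname{tr}(MU^TGU)\le m$ for each $G$ and some finite sum of the matrices $U^TGU$ is positive definite. So a solution $M\succ0$ exists. Its constraints are equivalent to $G\preceq UM^{-1}U^T$, which shows that $\mathbf L^\circ\in\mathcal M$.

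Let $\mathbf L\in\mathcal M$ and $U^Tv\ne0$. Then $\|v\|^2_{\mathbf L}>0$, and $M'=U^Tvv^TU/\|v\|^2_{\mathbf L}$ is feasible because $\|v\|_G^2\le\|v\|^2_{\mathbf L}$. Optimality of $M$ gives $\operatorname{tr}(M^{-1}(M'-M))\le0$, and hence $\|v\|^2_{\mathbf L^\circ}\le(\operatorname{rank}C)\|v\|^2_{\mathbf L}$. The last inequality is trivial when $U^Tv=0$. ∎

### 6.2 Limits of efficient selection

Let $\mathrm{Gap}(\gamma)$ be the following problem: given rational problem data and a rational matrix $\mathbf L$, distinguish the case $\mathbf L\in\mathcal M$ from the case $\gamma\mathbf L\notin\mathcal M$. Any $\gamma$-optimal matrix $\mathbf L'$ solves it through the test $\mathbf L'\preceq\gamma\mathbf L$. Hardness of $\mathrm{Gap}(\gamma)$ therefore carries over to the computation of $\gamma$-optimal matrices.

**Theorem 16.**

*(a) Fix rational numbers $\bar\rho>1$ and $\gamma\ge1$. In the box case with $\rho(C)\le\bar\rho$, $\mathrm{Gap}(\gamma)$ is solvable in polynomial time if $\gamma\ge\bar\rho$ and is NP-hard if $\gamma<\bar\rho$.*

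*(b) In the polyhedral case, $\mathrm{Gap}(2^n)$ is NP-hard, even when $m=1$, $H\succ0$, and $h$ is an indicator function.*

**Proof.** (a) For $\gamma\ge\bar\rho$, Theorem 13 shows that the test $\mathbf L_H\preceq\gamma\mathbf L$ solves the problem.

For $\gamma<\bar\rho$, choose a rational $\delta>0$ with $\gamma(1/\bar\rho+2\delta)<1-\delta$. Let $Py=p$ be a system of $n$ equations as in Proposition 3. By repeating all equations, we may assume $n\ge2/\delta$. By deleting dependent columns, we may assume that $P$ has full column rank $m_0$. Some $m_0$ equations can always be satisfied, so $m_0>\delta n$ identifies case (Y). We thus assume $m_0\le\delta n$. Put
$$k=\lceil n/\bar\rho\rceil,\qquad\ell=k+\delta n+1\le n(1/\bar\rho+2\delta).$$
Then $\gamma\ell<(1-\delta)n$, and in particular $k+m_0<n$.

Take $\tau$ and $T$ from Lemma 2, with $\beta$ bounding the entries of $P$ and $p$. Define a problem in the box case by
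$$C=[T~P]^T,\qquad\zeta=-p,\qquad H_i=\tau^{2i},$$
with $\theta$ given by Lemma 12 for this $C$. Any $k$ rows of $T$ form a nonsingular scaled Vandermonde matrix, so any $k$ columns of $C$ are independent. Hence $\rho(C)\le n/k\le\bar\rho$.

For the first unit vector $v$, we have $C_i^Tv=\tau^i$, and therefore $\|v\|^2_{G_S}=|S|$ for all $S$. Let $\mathbf L$ be given by the formula in Lemma 1 with this $v$ and $\ell$, with $\eta=1$, and with norm bound $\operatorname{tr}\mathbf L_H$. All these data have polynomial encoding length and can be computed in polynomial time.

In case (Y), some solvable $S$ has $|S|\ge(1-\delta)n>\gamma\|v\|^2_{\mathbf L}$. So $\gamma\mathbf L\notin\mathcal M$ by Lemma 12.

In case (N), suppose that a solvable $S$ has $|S|>\ell-1$, so that $|S|\ge k+m_0+1$. Then $Tz+Py-p$ vanishes on $S$ for some $z$ and $y$. Thus $Tz$ lies in the span of $p$, the columns of $P$, and the unit vectors indexed outside $S$. These are $1+m_0+n-|S|\le n-k$ vectors, so Lemma 2 gives $z=0$. But then $y$ satisfies $|S|>\delta n$ of the original equations, a contradiction. Every solvable $S$ therefore has $\|v\|^2_{G_S}\le\ell-1$, and Lemmas 1 and 12 give $\mathbf L\in\mathcal M$.

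(b) We reduce from the partition problem (Karp, 1972). Given positive integers $a_1,\dots,a_N$, it asks whether
$$\mu:=\min_{s\in\{\pm1\}^N}\Big(\sum_{i=1}^Na_is_i\Big)^2$$
is zero. We use a solution path that visits all sign vectors. Exponentially long paths of parametric quadratic programs appear in Gärtner et al. (2012), and Disser and Skutella (2019) encode the partition problem in a simplex path.

Let $n=N+1$, $\gamma=2^n$, $\omega=n\gamma$, $\beta=1+\omega(\sum_ia_i)^2$, and $\zeta_i=3^{N+1-i}\beta$. For $x=(x_0,\dots,x_N)$, define $Cx=x_0$ and
$$f(x)=\tfrac12\|x\|^2+\tfrac\omega2\Big(\sum_{i=1}^Na_ix_i\Big)^2+\sum_{i=1}^N\zeta_ix_i.$$
Let $h$ be the indicator function of the constraints
$$-1\le x_0\le1,\qquad x_i\ge\pm x_{i-1}-2^{-i},\quad i=1,\dots,N.$$
For $|y|\le1$, define $\hat x(y)$ by $\hat x_0=y$ and $\hat x_i=|\hat x_{i-1}|-2^{-i}$. This point is feasible and satisfies $|\hat x_i|\le2^{-i}$.

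We claim that $\hat x(y)$ attains $V(y)$. For $i\ge1$, the partial derivatives $q_i=\partial_if(\hat x)$ satisfy $|q_i-\zeta_i|\le\beta\le\zeta_i/3$. They are therefore positive, and
$$\sum_{j>i}q_j\le\tfrac43\sum_{j>i}\zeta_j\le\tfrac23\zeta_i\le q_i.$$
Let $x$ be feasible with $x_0=y$, and put $w=x-\hat x$. Choose signs $\epsilon_i$ with $|\hat x_{i-1}|=\epsilon_i\hat x_{i-1}$. Feasibility gives $r_i:=w_i-\epsilon_iw_{i-1}\ge0$. Since $w_0=0$, we have $w_j\ge r_j-\sum_{i<j}r_i$. Hence
$$\nabla f(\hat x)^Tw\ge\sum_{i=1}^Nr_i\Big(q_i-\sum_{j>i}q_j\Big)\ge0,$$
which proves the claim. By Lemma 7 and strict convexity, every $x^\star(\nu)$ equals some $\hat x(y)$, and every $y\in(-1,1)$ occurs.

If $|y|<1$ and $\hat x_0,\dots,\hat x_{N-1}$ are nonzero, the cell of $\hat x(y)$ is a segment with direction $(1,s_1,\dots,s_N)$, where $s_i=\epsilon_1\cdots\epsilon_i$. Otherwise an additional constraint is active and the cell is a point. Every sign vector occurs, as one sees by setting $\hat x_N=0$ and solving $\hat x_{i-1}=\epsilon_i(\hat x_i+2^{-i})$ backwards. Proposition 10 gives
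$$\mathcal M=\big[\,1/(n+\omega\mu),\ \infty\big).$$
Take $\mathbf L=1/(n+\omega)$. If $\mu\ge1$, then $\mathbf L\in\mathcal M$. If $\mu=0$, then $\gamma\mathbf L<1/n$, so $\gamma\mathbf L\notin\mathcal M$. ∎

## 7. Model predictive control

Consider the problem
$$\begin{array}{ll}\text{minimize}&\displaystyle\sum_{t=1}^N\big(\tfrac12x_t^TQ_tx_t+q_t^Tx_t\big)+\sum_{t=0}^{N-1}\big(\tfrac12u_t^TR_tu_t+r_t^Tu_t\big)\\[2mm]\text{subject to}&x_{t+1}=\Phi x_t+\Gamma u_t,\quad x_{t+1}\in X_{t+1},\quad u_t\in U_t,\quad t=0,\dots,N-1,\end{array}\tag{12}$$
where $x_0$ is given, $\Gamma\neq0$, and $Q_t,R_t\succ0$. The sets $X_t\subseteq\mathbb R^{n_x}$ are closed and convex, the sets $U_t\subseteq\mathbb R^{n_u}$ are polyhedra, and all have nonempty interior.

We dualize the dynamics with multipliers $\lambda=(\lambda_0,\dots,\lambda_{N-1})$. Then $C=[A_x~A_u]$, where $A_x$ is block lower bidiagonal with identity blocks on the diagonal and $A_u=-\operatorname{blkdiag}(\Gamma,\dots,\Gamma)$. Let $H_x=\operatorname{blkdiag}(Q_1,\dots,Q_N)$. The $t$th *input problem* is (3) with cost $\frac12u^TR_tu+r_t^Tu+I_{U_t}(u)$ and constraint matrix $-\Gamma$. It has only $n_x$ multipliers.

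**Theorem 17.** *If $\mathbf L_t$ is $\gamma$-optimal for the $t$th input problem for each $t$, then the positive definite block tridiagonal matrix*
$$\mathbf L^\sharp=A_xH_x^{-1}A_x^T+\operatorname{blkdiag}(\mathbf L_0,\dots,\mathbf L_{N-1})$$
*is $(1+\gamma)$-optimal for (12). Moreover:*

*(a) With each $\mathbf L_t$ from Proposition 15, $\mathbf L^\sharp$ is $(n_x+1)$-optimal.*

*(b) If $\Gamma$ has full column rank, then $\mathbf L_H$ is 2-optimal. On this class of problems, $\mathrm{Gap}(\gamma)$ is NP-hard for every rational $\gamma\in[1,2)$.*

**Proof.** Up to a linear term, $d$ is the sum of the dual function of the state terms and the dual functions of the input problems. Adding their bounds (5) shows that $\mathbf L^\sharp\in\mathcal M$.

Let $\mathbf L\in\mathcal M$. Since $A_x$ is invertible, some $\lambda$ places every minimizing state in the interior of its constraint set. At this $\lambda$, directions $w=(w_x,0)$ have $\kappa_\lambda(w)=\|w_x\|^2_{H_x}$. Theorem 8(ii) gives
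$$A_xH_x^{-1}A_x^T\preceq\mathbf L.\tag{13}$$

Next, pick a reached cell $\mathcal X_t$ in each input problem. The minimizing input $u_t$ depends only on $\lambda_t$, so a single $\lambda$ reaches all these cells. Directions $w=(0,w_0,\dots,w_{N-1})$ with $w_t\in\operatorname{par}\mathcal X_t$ then have $\kappa_\lambda(w)=\sum_t\|w_t\|^2_{R_t}$. Theorem 8(ii) gives $\mathbf L\succeq\operatorname{blkdiag}(G_{\mathcal X_0},\dots,G_{\mathcal X_{N-1}})$. For every $v=(v_0,\dots,v_{N-1})$, it follows that
$$\|v\|^2_{\mathbf L}\ge\sum_t\max_{\mathcal X_t}\|v_t\|^2_{G_{\mathcal X_t}}\ge\frac1\gamma\sum_t\|v_t\|^2_{\mathbf L_t}.$$
The last step uses Proposition 10, equation (2), and the $\gamma$-optimality of $\mathbf L_t$. Together with (13), this gives $\mathbf L^\sharp\preceq(1+\gamma)\mathbf L$. Part (a) follows since $\operatorname{rank}\Gamma\le n_x$.

For (b), $\Gamma^T$ is surjective, so the interior of $U_t$ is reached. Then $\mathbf L_t=\Gamma R_t^{-1}\Gamma^T$ is 1-optimal, and this choice gives $\mathbf L^\sharp=\mathbf L_H$.

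For the hardness claim, take the instances in the proof of Theorem 16(a) with $\bar\rho=2$. Lemma 2 with $W=P$ shows that $C$ has full row rank. Let $C_S$ be an invertible submatrix formed by $k+m_0$ columns. The remaining $n-k-m_0\le k$ columns are independent. Replacing $C$ by $C_S^{-1}C$ replaces $\mathcal M$ by $C_S^{-1}\mathcal MC_S^{-T}$. After the variables are reordered, the new constraint matrix is $[I~\,{-\Gamma}]$ with $\Gamma$ of full column rank. This is an instance of (12) with $N=1$. ∎

**Remark 18.** For box input constraints and diagonal $R_t$, each $\mathbf L_t$ in (a) solves a problem (11) with $O(n_u^{n_x})$ matrix inequalities of size $n_x$. For fixed $n_x$, the offline problem thus has polynomial size in $N$ and $n_u$. Online, $\mathbf L^\sharp$ has the same block tridiagonal form as $\mathbf L_H$. It does not depend on $x_0$, but it does depend on the linear input costs $r_t$.

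## 8. Example

We illustrate Theorem 17 with a storage unit fed by $n_u$ sources with different prices. Let
$$x_{t+1}=a\,x_t+\sum_{i=1}^{n_u}u_{t,i},\qquad|a|\le1,\qquad0\le u_{t,i}\le1,$$
and let each $X_t$ be a closed interval of positive length. The state cost is $\frac12x_t^2+q_tx_t$. Source $i$ costs $\frac\epsilon2u_{t,i}^2+i\,u_{t,i}$, where $0<\epsilon\le\frac14$.

Source $i$ is strictly between its bounds exactly when $i<\lambda_t<i+\epsilon$. These intervals are disjoint, so by (9) each input problem has admissible set $[1/\epsilon,\infty)$. Theorem 17 shows that
$$\mathbf L^\sharp=A_xA_x^T+\tfrac1\epsilon I$$
is 2-optimal. The earlier bound is $\mathbf L_H=A_xA_x^T+\frac{n_u}\epsilon I$. Since $\|A_x\|\le2$,
$$\mathbf L^\sharp\preceq\tfrac2\epsilon I\preceq\tfrac2{n_u}\mathbf L_H.$$
The bound (10) therefore improves by a factor of at least $n_u/2$ for every horizon, at the same cost per iteration. For 200 sources, this is a tenfold reduction in the certified number of iterations. The comparison concerns guarantees, not measured running times.

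## 9. Conclusions

We have determined exactly which matrices define a quadratic upper bound on the negative dual function, assuming only quadratic growth at the minimizers of the Lagrangian. For polyhedral constraints, one can test efficiently whether the condition $\mathbf L\succeq CH^{-1}C^T$ is already exact. For separable costs, its worst-case loss equals the fractional arboricity of $C$, which is also the threshold for polynomial-time approximation. In MPC, the loss is at most two when the input matrix has full column rank. With many inputs it can be arbitrarily large, and a stagewise construction reduces it to at most $n_x+1$.
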